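# Random Learning Rates Recover Part of AdaGrad's Advantage, and No Scalar Rule Recovers More

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods such as AdaGrad give each block of parameters its own stepsize, whereas SGD has a single stepsize that it may vary over time. We determine how far variation over time can replace variation across blocks, in stochastic convex optimization over a product of $K$ bounded sets. At accuracy $\varepsilon$, a block with diameter $D$ and gradient scale $G$ defines a window $[\varepsilon/G^2,D^2/\varepsilon]$ on a logarithmic axis. With per-block stepsizes, the logarithm of the iteration complexity is the length of the longest window. We show that, up to $\mathrm{poly}(K)$ factors in $\varepsilon$, it is the length of the *union* of the windows for the best scalar stepsizes, and the length of their *convex hull* for predetermined or non-increasing ones. The union is attained by i.i.d. random stepsizes and cannot be improved even in hindsight. For two blocks whose scales differ by a factor $\kappa$, the classical rate $\sqrt{\kappa/T}$ thus improves to $\Theta(\min\{\sqrt{\kappa/T},T^{-1/4}\})$. On the $d$-dimensional cube, we give a problem that AdaGrad solves in $O(\log^4 d)$ steps and on which every scalar stepsize sequence needs $\Omega(d\log d)$ steps.

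## 1 Introduction

Projected Stochastic Gradient Descent (SGD) performs the update $x_{t+1}=\Pi(x_t-\eta_tg_t)$, where $g_t$ is a stochastic gradient and the scalar $\eta_t$ is shared by all parameters. Parameters often come in blocks with very different scales, such as the layers of a network or the weights of rare and frequent features. A stepsize that is safe for one block may then be far too small for another.

The usual remedy is a separate stepsize for each block or coordinate, as in AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010). If block $h$ has diameter $D_h$ and gradient scale $G_h$, the resulting error after $T$ steps is $O(\sum_hD_hG_h/\sqrt T)$. The standard guarantee of SGD is $O(\|D\|_2\|G\|_2/\sqrt T)$, which can be arbitrarily larger.

Comparing these guarantees leaves out another resource: SGD can use different stepsizes at different times. The classical separations between the two methods do not account for it. They concern regret, restrict the stepsizes to be fixed or decreasing, and use losses that decompose over coordinates. For stochastic objectives that decompose in this way, a decaying schedule already removes the gap up to logarithmic factors (Proposition 1).

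This leads to the following question, which to our knowledge has remained open: *how much of the advantage of per-block stepsizes can be obtained with the best sequence of scalar stepsizes?* We answer it for every profile of diameters and gradient scales.

### 1.1 Summary of contributions

Fix an accuracy $\varepsilon$. In block $h$, stepsizes up to $\varepsilon/G_h^2$ are safe, and a total stepsize of $D_h^2/\varepsilon$ suffices to cross the domain. We call $[\varepsilon/G_h^2,D_h^2/\varepsilon]$ the *window* of the block. We measure a set $A\subset(0,\infty)$ by $\rho(A)=\exp(\int_Ady/y)$, so the size of an interval is the ratio of its endpoints. Let $N_{\max}\le N_\cup\le N_{\rm hull}$ be the sizes of the largest window, of the union of the windows, and of their convex hull. Standard analyses give $N_{\max}$ iterations for per-block stepsizes and $N_{\rm hull}$ iterations for a fixed scalar stepsize.

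- **Random stepsizes skip the gaps between windows.** With i.i.d. stepsizes taking at most $K$ values, SGD has error at most $2K\varepsilon$ after $N_\cup$ steps (Theorem 1). When $D_hG_h\le1$, this gives the rate $O(KT^{-1/(2K)})$ however far apart the scales are.

- **No scalar rule does better.** There is a problem on which every sequence of at most $N_\cup$ nonnegative stepsizes leaves error $\Omega(\varepsilon/\sqrt K)$ at every weighted average of the iterates (Theorem 2). This covers line search, Polyak stepsizes, normalization and norm clipping. The oracle is exact, so minibatching does not help.

- **Ordinary schedules pay for the gaps.** For predetermined schedules, and for non-increasing stepsizes chosen in any way, the worst-case error after $N_{\rm hull}$ steps is $\Omega(\varepsilon)$ (Theorem 3).

- **Coordinate-wise AdaGrad beats every scalar rule.** On $[-1,1]^d$ we separate $O(\log^4d)$ steps from $\Omega(d\log d)$ steps. For rules that see the current gradient only through its norm, the standard $\sqrt{d/T}$ rate of SGD is optimal up to a constant once $T\ge d\log^2d$, on problems where AdaGrad has error $O(\log d/\sqrt T)$ (Theorem 4).

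### 1.2 Overview of approach and key ideas

In the standard analysis, a step of size $\eta$ may add $\eta^2G_h^2$ to the squared distance from the optimum in block $h$. This forces the stepsize down to the left endpoint of the leftmost window. With projections, however, one step can never add more than $D_h^2$. An oversized step is at worst a restart, and its cost does not depend on how oversized it is. We can therefore serve a distant window with rare long steps, provided the earlier blocks have time to recover between them.

The difficulty is that the blocks interact. Their regret bounds add up to an error bound only if they weigh the iterates in the same way, and this fails when different blocks move at different prescribed times. Drawing the stepsizes independently at random gives every iterate the same expected weight within each block.

For the lower bound, the objective is essentially a maximum of linear functions, one per block. A block receives a useful gradient only when all blocks with earlier windows are ahead of it. A step long enough to help it then erases progress in those blocks. We price the progress of each block by the size of the part of the union that ends with its window. At these prices, no step of any length earns more than a constant.

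### 1.3 Additional related work

**Separations between adaptive methods and SGD.** Streeter and McMahan (2010) give online problems on which every non-increasing global stepsize has regret $\Omega(T^{2/3})$, while per-coordinate stepsizes have regret $O(\sqrt T)$. Levy and Duchi (2019) identify geometries in which diagonal rescaling is optimal and prove regret lower bounds for Euclidean methods with a fixed stepsize. Jiang et al. (2025) separate AdaGrad from fixed-stepsize SGD in the nonconvex setting. Our lower bounds concern the optimization error on a fixed convex objective, and Theorems 2 and 4(i) place no restriction on how the stepsizes are chosen.

**Long steps and random steps.** For quadratics with a gap in the spectrum, occasional long steps accelerate gradient methods (Oymak, 2021; Goujaud et al., 2022). The closest precedent for Theorem 1 is the method of Kelner et al. (2022). It nests steps of different lengths to minimize a sum of non-interacting smooth and strongly convex functions, at a cost that multiplies across scales. Our blocks are nonsmooth, noisy and arbitrarily coupled, and in this setting predetermined nesting provably fails. Random stepsizes are also known to help for separable smooth objectives (Altschuler and Parrilo, 2024) and in online PCA (Buzaglo et al., 2026).

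**Decaying schedules.** Attia and Koren (2025) show that decaying schedules tolerate an overestimated stepsize, by applying a last-iterate bound to a suffix of the run and paying only the diameter for the prefix. We use their argument in Proposition 1, and we charge oversized steps to the diameter in the same way in Theorem 1. Grimmer and Shen (2026) show that, for smooth problems with one Euclidean scale and enough noise, the minimax schedule is decreasing. With several scales and Lipschitz objectives, we find that monotonicity can be arbitrarily costly.

## 2 Preliminaries

### 2.1 Problem setup

Fix positive numbers $D_1,\dots,D_K$ and $G_1,\dots,G_K$. Norms are Euclidean, and $x^{(h)}$ denotes block $h$ of $x$. An *instance* consists of:

1. a domain $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_K$, where $\mathcal X_h$ is a compact convex set of any finite dimension with diameter at most $D_h$;
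2. a convex function $f$ on the ambient space and an initial point $x_1\in\mathcal X$;
3. an oracle $g$ with $\mathbb E g(x)\in\partial f(x)$ and $\mathbb E\|g^{(h)}(x)\|^2\le G_h^2$ for all $x\in\mathcal X$ and all $h$.

Oracle calls use independent randomness. A deterministic oracle is called *exact*.

**SGD with scalar stepsizes.** We study the iterates
$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t),\qquad g_t=g(x_t),\qquad \eta_t\ge0,\qquad t=1,\dots,T.$$
The projection acts separately on each block. Let $x_\star$ minimize $f$ over $\mathcal X$ and set $\mathrm{err}(x)=f(x)-f(x_\star)$. Our main upper bound is for the average $\bar x=\frac1T\sum_{t\le T}x_t$. Lower bounds are for
$$\mathrm{err}_T=\min\{\mathrm{err}(x):x\in\mathrm{conv}(x_1,\dots,x_{T+1})\},$$
so they apply to the last iterate, the best iterate and every averaging scheme.

**Windows.** Throughout, $0<\varepsilon<\max_hD_hG_h$. Block $h$ is *relevant* if $D_hG_h>\varepsilon$, and then its window is
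$$W_h=[l_h,r_h],\qquad l_h=\varepsilon/G_h^2,\qquad r_h=D_h^2/\varepsilon .$$
With $h$ ranging over relevant blocks,
$$N_{\max}=\max_h\frac{r_h}{l_h},\qquad N_\cup=\rho\Big(\bigcup_hW_h\Big),\qquad N_{\rm hull}=\frac{\max_hr_h}{\min_hl_h}.$$

### 2.2 Convergence analysis with fixed and decaying stepsizes

By convexity and unbiasedness,
$$\mathbb E\,\mathrm{err}(\bar x)\le\sum_{h=1}^KR_h,\qquad R_h=\frac1T\sum_{t=1}^T\mathbb E\langle g_t^{(h)},x_t^{(h)}-x_\star^{(h)}\rangle\le D_hG_h. \tag{1}$$
If block $h$ uses a fixed stepsize $\eta$, the usual telescoping argument (Nemirovski et al., 2009) gives $R_h\le D_h^2/(2\eta T)+\eta G_h^2/2$. For a relevant block, this is at most $\varepsilon$ whenever $\eta\le l_h$ and $\eta T\ge r_h$.

Thus the per-block stepsizes $l_h$ give error $K\varepsilon$ once $T\ge N_{\max}$, and AdaGrad applied to each block matches this up to a constant without knowing $G_h$. The single stepsize $\min_hl_h$ gives error $K\varepsilon$ once $T\ge N_{\rm hull}$.

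When the blocks do not interact, decay nearly closes this gap. The proof is in Appendix A.

**Proposition 1.** *Suppose that $f(x)=\sum_hf_h(x^{(h)})$ and that the law of $g^{(h)}(x)$ depends only on $x^{(h)}$. Let $n=\lceil N_{\max}\rceil$, $T=n(\lceil\ln N_{\rm hull}\rceil+1)$ and $\eta_t=(\max_hl_h)(1-1/n)^{t-1}$. Then $\mathbb E\,\mathrm{err}(x_{T+1})\le K\varepsilon(6+2\ln T)$.*

**Remark.** A polynomial separation that holds against all schedules must therefore use interactions between blocks.

## 3 Arbitrary scalar stepsizes

This section shows that $N_\cup$ is the complexity of SGD with the best scalar stepsizes.

Let $[\alpha_1,\beta_1],\dots,[\alpha_C,\beta_C]$ be the connected components of $\bigcup_hW_h$, from left to right. Set
$$n_c=\beta_c/\alpha_c,\qquad q_c=\prod_{c'<c}n_{c'}^{-1}\quad(1\le c\le C),\qquad q_{C+1}=0 .$$
Then $N_\cup=\prod_cn_c$ and $q_1=1$.

**Theorem 1.** *Draw the stepsizes independently of each other and of the oracle, with $\Pr(\eta_t=\alpha_c)=q_c-q_{c+1}$. If $T\ge N_\cup$, then on every instance*
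$$\mathbb E\,\mathrm{err}(\bar x)\le2K\varepsilon .$$

**Theorem 2.** *If $T\le N_\cup$, there is an instance with an exact oracle such that, for all $\eta_1,\dots,\eta_T\ge0$,*
$$\mathrm{err}_T\ge\frac{\varepsilon}{512\sqrt K}.$$

The instance in Theorem 2 does not depend on the stepsizes. Choosing them with full knowledge of the problem is therefore no better in the worst case than drawing them blindly, up to a factor $O(K^{3/2})$ in the error. When there are many blocks, those with comparable ratios $D_h/G_h$ can first be merged. This replaces $K$ by the logarithm of the range of these ratios (Appendix B).

Before the proofs, we translate the theorems into rates.

**Corollary 1.** *Fix $K$, let $T\ge2$, and suppose $D_hG_h=1$ for all $h$. Order the scales $s_h=D_h/G_h$ increasingly.*

1. *For $K=2$ and $\kappa=s_2/s_1$, the optimal worst-case error of SGD with scalar stepsizes is $\Theta(\min\{\sqrt{\kappa/T},\,T^{-1/4}\})$.*
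2. *For general $K$ it is $O(T^{-1/(2K)})$, and this is tight when $s_{h+1}/s_h\ge T^{1/K}$ for all $h<K$.*

*Proof.* The windows are $[\varepsilon s_h,s_h/\varepsilon]$, so
$$N_\cup=\varepsilon^{-2}\prod_{h<K}\min\{s_{h+1}/s_h,\ \varepsilon^{-2}\}.$$
Apply both theorems with the $\varepsilon\in(0,1)$ for which $N_\cup=T$. ∎

### 3.1 Proof of Theorem 1

By (1), it suffices to show that $R_h\le2\varepsilon$ for every block with $D_hG_h>2\varepsilon$. Fix such a block and let $[\alpha_c,\beta_c]$ be the component containing its window. Then
$$\alpha_cG_h^2\le\varepsilon,\qquad D_h^2\le\varepsilon n_c\alpha_c,\qquad n_c\ge r_h/l_h>4 .$$
We have $\Pr(\eta_t>\alpha_c)=q_{c+1}\le q_c/n_c$. Consequently,
$$\lambda:=\mathbb E\big[\eta_t\mathbf 1\{\eta_t\le\alpha_c\}\big]\ge(q_c-q_{c+1})\alpha_c\ge\tfrac34q_c\alpha_c .$$

Let $V_t=\|x_t^{(h)}-x_\star^{(h)}\|^2\in[0,D_h^2]$. If $\eta_t\le\alpha_c$, nonexpansiveness of the projection gives
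$$V_{t+1}-V_t\le-2\eta_t\langle g_t^{(h)},x_t^{(h)}-x_\star^{(h)}\rangle+\eta_t\alpha_c\|g_t^{(h)}\|^2 .$$
Otherwise we use $V_{t+1}-V_t\le D_h^2$. Since $\eta_t$ is independent of $(x_t,g_t)$,
$$\mathbb E[V_{t+1}-V_t]\le-2\lambda\,\mathbb E\langle g_t^{(h)},x_t^{(h)}-x_\star^{(h)}\rangle+\lambda\varepsilon+D_h^2q_c/n_c .$$
Sum over $t$, divide by $2\lambda T$, and use $1/T\le1/N_\cup\le q_c/n_c$. This yields
$$R_h\le\frac\varepsilon2+\frac{D_h^2}{2\lambda}\Big(\frac1T+\frac{q_c}{n_c}\Big)\le\frac\varepsilon2+\frac{D_h^2q_c}{\lambda n_c}\le\frac\varepsilon2+\frac{4\varepsilon}3\le2\varepsilon. \qquad∎$$

### 3.2 Proof of Theorem 2

Repeatedly discard a window that is contained in another remaining window. This preserves the union. Relabel the remaining blocks $1,\dots,m$ so that $l_1<\dots<l_m$ and $r_1<\dots<r_m$. All other blocks are taken to be single points with zero gradient. Define
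$$M(y)=\rho\Big((0,y]\cap\bigcup_{h\le m}W_h\Big),$$
so that $M(r_m)=N_\cup$.

We need two lemmas, proved in Section 3.3. The first describes one step within a block.

**Lemma 1.** *Let $e,e'$ be orthonormal, and let $z$ be a unit vector with $a=\langle z,e\rangle\ge0$ and $\langle z,e'\rangle=0$. For $u,v\ge0$, the projection $z'$ of $z+ue-ve'$ onto the unit ball is a unit vector, and*
$$a':=\langle z',e\rangle=\frac{a+u}{\sqrt{1+2au+u^2+v^2}}. \tag{2}$$
*In particular, for $\gamma,\delta\ge0$:*

1. *if $(u,v)=(0,\delta)$, then $a'^2=a^2/(1+\delta^2)$;*
2. *if $(u,v)=(\gamma\delta,\delta)$, then $a'^2-a^2\le\min\{\gamma^2,2\gamma\delta\}$.*

The second compares what a step can gain in one block with what it loses in earlier ones.

**Lemma 2.** *For every $i\le m$ and $y>0$,*
$$M(r_i)\frac{\min\{y,l_i\}}{r_i}\le1+\sum_{h<i}M(r_h)\min\Big\{1,\frac{y^2}{l_hr_h}\Big\}.$$

*Proof of Theorem 2.*

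**The instance.** For $h\le m$, let $\mathcal X_h$ be the centered ball of radius $D_h/2$ in $\mathbb R^{T+2}$, with standard basis $e_{-1},e_0,e_1,\dots,e_T$. Write $z_h=2x^{(h)}/D_h$ and $a_h=\langle z_h,e_0\rangle$. Start at $z_h=e_{-1}$. With $\vartheta=1/(32\sqrt K)$, let
$$f(x)=\frac{\vartheta\varepsilon}4\max_{h\le m}\Big\{1-a_h-\frac h{4K}\Big\}+\sum_{h\le m}\frac{G_h}2\max\{0,x^{(h)}_1,\dots,x^{(h)}_T\}. \tag{3}$$
The subscripts inside the last maximum denote coordinates. That term is the classical device of Nemirovski and Yudin (1983) for producing a fresh orthogonal direction at every step.

The point with $z_h=e_0$ for all $h$ has negative value. Keeping only piece $m$ of the first maximum therefore gives
$$\mathrm{err}(x)\ge\frac{\vartheta\varepsilon}4\Big(\frac34-a_m\Big). \tag{4}$$
Since $a_m$ is linear in $x$, it suffices to show that $a_m\le1/2$ at every iterate.

The oracle *selects* the least index $i$ attaining the first maximum in (3). In block $h$ it returns
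$$\frac{G_h}2\big(e_j-\gamma_h\mathbf 1\{h=i\}e_0\big),\qquad\gamma_h=\frac{\vartheta\varepsilon}{D_hG_h}=\vartheta\sqrt{l_h/r_h}\le\vartheta .$$
Here $j$ is the least maximizer of the coordinates $1,\dots,T$ of $x^{(h)}$, and $e_j$ is omitted if all these coordinates are negative. This is a subgradient, and its block norms are at most $G_h$.

Before step $t\le T$, the coordinates $1,\dots,T$ of each block are nonpositive and at most $t-1$ of them are nonzero. So $e_j$ is present and orthogonal to $z_h$. By induction, each $z_h$ is a unit vector with $a_h\ge0$, and a step of size $\eta$ is described by Lemma 1 with
$$\delta_h=\frac{\eta G_h}{D_h}=\frac\eta{\sqrt{l_hr_h}},\qquad\gamma_h\delta_h=\frac{\vartheta\eta}{r_h}. \tag{5}$$
Part 2 of the lemma applies to the selected block and part 1 to all others.

**The potential.** Let
$$\chi_h=(a_h^2-1/8)_+,\qquad\Psi=\sum_{h\le m}M(r_h)\chi_h .$$
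We claim that every step increases $\Psi$ by at most $1/(16K)$.

Only the selected block $i$ can increase its term, so assume that $\chi_i$ increases. Put $y=\eta\sqrt K>0$. By Lemma 1 and (5), the increase of $\chi_i$ is at most
$$\frac{\min\{\vartheta^2l_i,\,2\vartheta\eta\}}{r_i}\le\frac1{16K}\cdot\frac{\min\{l_i,y\}}{r_i}. \tag{6}$$

After the step $a_i^2$ exceeds $1/8$. Hence before the step $a_i^2\ge1/8-\vartheta^2$, and in particular $a_i\ge1/4$. Because $i$ is selected, every $h<i$ satisfies $a_h\ge a_i+1/(4K)$, so
$$a_h^2\ge a_i^2+\frac1{8K}\ge\frac18+\frac1{16K}.$$
By Lemma 1, the step decreases $\chi_h$ by
$$\min\Big\{a_h^2-\frac18,\ \frac{a_h^2\delta_h^2}{1+\delta_h^2}\Big\}\ge\min\Big\{\frac1{16K},\frac{\delta_h^2}{16}\Big\}=\frac1{16K}\min\Big\{1,\frac{y^2}{l_hr_h}\Big\}. \tag{7}$$
Combining (6) and (7) with Lemma 2 proves the claim.

Initially $\Psi=0$. At every iterate we thus have $N_\cup\chi_m\le T/(16K)$, so $a_m^2\le1/8+1/16<1/4$. By (4), $\mathrm{err}_T\ge\vartheta\varepsilon/16$. ∎

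### 3.3 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The squared norm of $z+ue-ve'$ is $1+2au+u^2+v^2\ge1$. The projection therefore normalizes this vector, which gives (2) and part 1.

For part 2, Cauchy–Schwarz gives $a+\gamma\delta\le\sqrt{a^2+\gamma^2}\sqrt{1+\delta^2}$, so $a'^2\le a^2+\gamma^2$. Also $a'-a\le\gamma\delta$ and $0\le a'+a\le2$, so $a'^2-a^2\le2\gamma\delta$. ∎

*Proof of Lemma 2.* Let $y'=\min\{y,l_i\}$. The function $M(s)/s$ is non-increasing, and it is constant on each window. Hence the left-hand side is at most $M(y')$. If $y'\le l_1$, then $M(y')=1$ and we are done.

Otherwise let $h$ be the largest index with $l_h<y'$, and note that $h<i$. If $y'\le r_h$, then $M(y')=M(r_h)y'/r_h$. If $y'>r_h$, then no window meets $(r_h,y')$, so $M(y')=M(r_h)$. In both cases,
$$M(y')=M(r_h)\min\{1,y'/r_h\}\le M(r_h)\min\{1,y^2/(l_hr_h)\},$$
where the inequality uses $y\ge y'>l_h$. ∎

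## 4 Predetermined and non-increasing stepsizes

The stepsizes of Theorem 1 are random and are not monotone. We now show that if they are fixed in advance, or required to be non-increasing, the complexity returns to that of a fixed stepsize.

**Theorem 3.** *Let $T\le N_{\rm hull}$.*

1. *For every sequence $\eta_1,\dots,\eta_T\ge0$, there is an instance with an exact oracle on which $\mathrm{err}_T\ge\varepsilon/1000$.*
2. *There is a single instance with an exact oracle on which $\mathrm{err}_T\ge\varepsilon/1000$ for all sequences $\eta_1\ge\dots\ge\eta_T\ge0$.*

Part 1 includes warmup, restarts and cyclic schedules. Part 2 includes adaptive rules such as AdaGrad-Norm. In the two-block setting of Corollary 1, both classes have optimal error $\Theta(\min\{1,\sqrt{\kappa/T}\})$. When $\kappa\ge T$ this is a constant, while random stepsizes give $O(T^{-1/4})$.

*Proof.* If one window has both the smallest left endpoint and the largest right endpoint, apply Theorem 2 to that block alone. Otherwise, relabel so that $N_{\rm hull}=r_2/l_1$ and use only blocks 1 and 2.

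We keep the notation of Section 3.2. Call a step *long* if $\eta>l_1$ and *short* otherwise. By (5), for any value of $\vartheta$,
$$\text{long: }\ \gamma_1\le\vartheta\min\{1,\delta_1\},\qquad\qquad\text{short: }\ \gamma_2\delta_2\le\vartheta/N_{\rm hull}. \tag{8}$$

**Part 1.** Use the same two balls, set $\vartheta=1/8$, and let
$$f(x)=\frac{\vartheta\varepsilon}4\max\Big\{1-a_1,\ \frac12-a_2\Big\}+\frac{G_1}2\max\{0,x^{(1)}_1,\dots,x^{(1)}_T\}.$$
Its minimum over the domain is $0$, and all its subgradients satisfy the block norm bounds. Start at $z_1=\frac12e_0+\frac{\sqrt3}2e_{-1}$ and $z_2=0$.

We choose subgradients that maintain $a_1=\frac12+a_2$ and $0\le a_2\le\frac18$. Under this invariant the two linear pieces are tied. So for any $\theta\in[0,1]$ and $v\in[0,\delta_1]$, some subgradient produces the following step: block 1 is updated as in (2) with $u=\theta\gamma_1\delta_1$ and this $v$, using a fresh coordinate, and $z_2$ moves by $(1-\theta)\gamma_2\delta_2e_0$. Steps of size zero can be ignored.

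At a short step, take $v=0$. The new value of $a_1-a_2-\frac12$ is negative for $\theta=0$ and positive for $\theta=1$. By continuity, some $\theta\in(0,1)$ preserves the tie.

At a long step, take $\theta=1$, so that $a_2$ is unchanged. By (2), $a_1$ is also unchanged if
$$a_1^2v^2=(2a_1u+u^2)(1-a_1^2).$$
This equation has a solution $v\in(0,\delta_1]$, because (8) and $a_1\ge1/2$ give
$$2a_1u+u^2\le(2a_1\vartheta+\vartheta^2)\delta_1^2\le a_1^2\delta_1^2 .$$

Thus $a_2$ grows only at short steps, and by (8) it stays at most $\vartheta T/N_{\rm hull}\le1/8$. This proves the invariant and gives
$$\mathrm{err}_T\ge\frac\varepsilon{32}\Big(\frac12-\frac18\Big)\ge\frac{\varepsilon}{100}.$$
Each nonzero step either increases $a_2$ or enlarges the support of $z_1$, and neither ever shrinks. No point is revisited, so the chosen subgradients extend to an oracle that is a function of $x$.

**Part 2.** Use the instance (3) for these two blocks with $m=K=2$, so that $\vartheta=1/(32\sqrt2)$. All long steps precede all short ones. If $a_1\le3\vartheta$ before a long step, then by (2) and (8) its next value is at most
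$$\frac{3\vartheta+\vartheta\min\{\delta_1,\delta_1^2\}}{\sqrt{1+\delta_1^2}}\le3\vartheta .$$
So $a_1\le3\vartheta<1/8$ throughout the long steps. Block 2 is selected only when $a_1\ge a_2+1/8$, so $a_2$ stays $0$ during these steps. By (8), the short steps raise it to at most $\vartheta$. Now (4) gives $\mathrm{err}_T\ge\vartheta\varepsilon/16\ge\varepsilon/1000$. ∎

## 5 The hypercube setting

The lower bounds above use high-dimensional balls as blocks. We now turn to the cube $[-1,1]^d$, the standard setting for coordinate-wise stepsizes. Suppose coordinate $j$ of the stochastic gradient is bounded by $G_j$. Then AdaGrad has error $O(\|G\|_1/\sqrt T)$ (Duchi et al., 2011; McMahan and Streeter, 2010), and SGD with a tuned fixed stepsize has error $O(\|G\|_2\sqrt{d/T})$.

Call a stepsize rule *norm-adaptive* if $\eta_t$ is determined by the instance, the past gradients $g_1,\dots,g_{t-1}$, the norm $\|g_t\|$ and independent randomness.

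**Theorem 4.** *Let $d\ge6$, $K=\lfloor\log_2(d/2+1)\rfloor$ and $0<\gamma\le1/(32K)$. There is an instance on $[-1,1]^d$ with $x_1=0$, $\|G\|_1\le4K$ and $\|G\|_2\le4$ such that:*

*(i) if $T\le d/(256\gamma)$, then $\mathrm{err}_T\ge\gamma/2$ for all nonnegative stepsizes and every outcome of the noise;*

*(ii) if $T\le d/(20000\gamma^2)$, then $\mathbb E\,\mathrm{err}_T\ge\gamma/2$ for every norm-adaptive rule.*

With $\gamma=1/(32K)$, part (i) shows that error below $1/(64K)$ requires $\Omega(d\log d)$ steps. AdaGrad reaches this error in $O(\log^4d)$ steps. Optimizing $\gamma$ in part (ii) gives the lower bound $\Omega(\min\{1/\log d,\sqrt{d/T}\})$, which matches fixed-stepsize SGD when $T\ge d\log^2d$.

*Proof.*

**The instance.** For $h\le K$, let group $h$ consist of two sets of $s_h=2^{h-1}$ coordinates each. These sets are all disjoint, any remaining coordinates are unused, and $s_K\ge d/8$. Let $u_h$ and $v_h$ be the averages of $x$ over the two sets, and put $w_h=u_h+v_h$. With $o_1=0$ and $o_h=\frac12+\frac h{2K}$ for $h\ge2$, define
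$$f(x)=\gamma\max_{h\le K}\{2-o_h-w_h\}.$$
The all-ones vector has value $0$ and $o_K=1$, so
$$\mathrm{err}(x)\ge\gamma(1-w_K). \tag{9}$$

The oracle selects the least maximizing index $i$, draws a uniform sign $\xi$, and returns
$$g=-\gamma\nabla w_i-\xi\sum_h\nabla(u_h-v_h).$$
Its coordinates in group $h$ are bounded by $2/s_h$, which gives the stated bounds on $G$. The two terms are orthogonal, so $\|g\|$ does not depend on $\xi$.

Coordinates in the same set remain equal throughout the run. Represent group $h$ by the interval $J_h=[-v_h,u_h]$, of length $w_h$. Let $\delta_h=\eta/s_h$. A step shifts $J_h$ by $\xi\delta_h$, widens it by $\gamma\delta_h$ on each side if $h=i$, and then clips both endpoints to $[-1,1]$. We use three consequences.

- Lengths remain nonnegative. Only $w_i$ can grow, and it grows by at most $2\gamma\delta_i$.
- If $\delta_h\ge4$, both endpoints move by at least $2$ in the direction of $\xi$ before clipping, so $w_h$ becomes $0$.
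- If $i\ge2$ is selected, then $w_h\ge o_i-o_h$ for all $h$. In particular $w_1\ge1/2$, and $w_h\ge1/(2K)$ for $2\le h<i$.

**Part (i).** Let $\Psi=\sum_{h\ge2}s_hw_h$. A step cannot increase $\Psi$ if $i=1$, and otherwise increases it by at most $2\gamma\eta$.

Suppose $i\ge2$ and $\eta\ge8$. Let $h\ge2$ be the largest index with $s_h\le\eta/4$. All groups up to $h$ collapse to length $0$. If $h\ge i$, no length grows. If $h<i$, then $s_h>\eta/8$, and the collapse of group $h$ removes at least $\eta/(16K)\ge2\gamma\eta$ from $\Psi$. In both cases $\Psi$ does not increase.

Writing $i_t$ for the index selected at step $t$, every iterate therefore satisfies
$$w_K\le\frac{16\gamma}d\sum_{t=1}^T\eta_t\mathbf 1\{i_t\ge2,\ \eta_t<8\}. \tag{10}$$
The right-hand side is at most $128\gamma T/d\le1/2$, and (9) completes part (i).

**Part (ii).** We bound the sum in (10) using group 1, for which $\delta_1=\eta$. For a norm-adaptive rule, $\xi_t$ remains a uniform sign conditionally on the past and on $\eta_t$.

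Let $\psi(y)=4-y^2$ on $[-1,1]$ and $\psi=0$ elsewhere. For $y\in[-1,1]$,
$$\mathbb E_\xi\,\psi(y+\xi\eta)\le\psi(y)-\min\{\eta^2,1\}. \tag{11}$$
For $\eta\le1$, this follows from $\psi(s)\le4-s^2$ on $[-2,2]$. For $\eta>1$, at most one of $y\pm\eta$ lies in $[-1,1]$, so the left-hand side is at most $2\le\psi(y)-1$.

Define $\mu=\int_{J_1}\psi\le4w_1$ and $\phi=w_1\mu\ge0$, and let $\phi'$ be the value after the step. If $i\ge2$, then $w_1$ cannot grow, and (11) gives
$$\mathbb E_\xi\phi'\le\phi-w_1^2\min\{\eta^2,1\}\le\phi-\tfrac14\min\{\eta^2,1\}.$$
If $i=1$ and $\eta\ge4$, then $\phi'=0$. If $i=1$ and $\eta<4$, the widening adds at most $2\gamma\eta$ to $w_1$ and at most $8\gamma\eta$ to $\mu$. Hence
$$
\begin{aligned}
\mathbb E_\xi\phi'&\le(w_1+2\gamma\eta)\big(\mu-w_1\min\{\eta^2,1\}+8\gamma\eta\big)\\
&\le\phi-\frac{(w_1\eta)^2}{16}+16\gamma w_1\eta+256\gamma^2\ \le\ \phi+1280\gamma^2 .
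\end{aligned}
$$
Since $\phi$ starts at $0$ and remains nonnegative,
$$\mathbb E\sum_{t=1}^T\min\{\eta_t^2,1\}\mathbf 1\{i_t\ge2\}\le5120\gamma^2T .$$
For $\eta<8$ we have $\eta\le8\min\{\eta,1\}$. By Cauchy–Schwarz, the expectation of the sum in (10) is at most $8\sqrt{5120}\,\gamma T\le576\gamma T$. The expected maximum of $w_K$ over the iterates is thus at most $9216\gamma^2T/d\le1/2$, and (9) completes the proof. ∎

## 6 Conclusion and limitations

We characterized how much of the benefit of per-block stepsizes is available to projected SGD with scalar stepsizes. Random stepsizes remove the cost of the gaps between windows. The cost of the windows themselves remains for every scalar rule, and when they cover the whole range of scales, as in the cube construction, a fixed stepsize is essentially optimal.

The upper and lower bounds in Section 3 differ by a factor $O(K^{3/2})$ in the error, and we do not know the right dependence on $K$. The distribution in Theorem 1 depends on the windows, as a tuned fixed stepsize does, and its analysis relies on projections. The lower bounds use nonsmooth objectives, and part 1 of Theorem 3 chooses subgradients according to the schedule. Finally, our results concern steps along the current gradient. They do not cover momentum or dual averaging, which retain information that a long step erases from the iterate.

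## Appendix A: Proof of Proposition 1

We use the following last-iterate bound. It is Lemma 2 of Attia and Koren (2025) applied to a suffix of the run, and it builds on Zamani and Glineur (2025) and Liu and Zhou (2024). Consider projected SGD with deterministic positive stepsizes on a convex problem with diameter $D$ and second moment bound $G^2$. For every $k\le T$,
$$\mathbb E\,\mathrm{err}(x_{T+1})\le\frac{D^2}{2\sum_{s=k}^T\eta_s}+2G^2\sum_{t=k}^T\frac{\eta_t^2}{\sum_{s=t}^T\eta_s}. \tag{12}$$

Under the assumptions, block $h$ is itself a run of projected SGD on $f_h$. A block that is not relevant contributes at most $D_hG_h\le\varepsilon$ to the error.

For a relevant block, let $k$ be the first time with $\eta_k\le l_h$. Since $n\ge2$, we have $\eta_k\ge l_h/2$. Since $\eta_1/l_h\le N_{\rm hull}$, at least $n$ steps remain. Therefore
$$\sum_{s=k}^T\eta_s\ge(1-1/e)\,n\eta_k\ge r_h/4,$$
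and the first term of (12) is at most $2\varepsilon$.

For the second term, put $j=T-t+1$. The inequality $(1-1/n)^j\le(1+j/n)^{-1}$ gives $\sum_{s=t}^T\eta_s\ge\eta_tnj/(n+j)$. So the second term is at most
$$2G_h^2\sum_{t=k}^T\eta_t\Big(\frac1n+\frac1{T-t+1}\Big)\le2G_h^2l_h(2+\ln T)=2\varepsilon(2+\ln T).$$
Summing over the blocks completes the proof. ∎

## Appendix B: Merging blocks of comparable scale

Partition the blocks according to $\lfloor\log_2(D_h/G_h)\rfloor$. Replace each class by one block with parameters $D=(\sum_hD_h^2)^{1/2}$ and $G=(\sum_hG_h^2)^{1/2}$, where the sums range over the class. Every original instance is an instance for the merged parameters. Thus Theorem 1 applies with the merged windows and with $K$ equal to the number of classes.

Theorem 2 transfers as well, at the cost of a factor $2$. Take its instance $(f,g)$ for the merged parameters. Replace each merged ball, with variable $y$, by balls of diameters $D_h$ in the same dimension, initialized at $x^{(h)}=(D_h/D)y$. As the objective use $f/2$, evaluated at $y=\sum_h(D_h/D)x^{(h)}$. This linear map sends the product of the smaller balls onto the merged ball.

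The resulting subgradient in block $h$ is $D_h/(2D)$ times the merged one. Its norm is at most $D_hG/(2D)\le G_h$, because the ratios within a class differ by less than a factor $2$. The relation $x^{(h)}=(D_h/D)y$ is preserved by every step, and $y$ follows the merged run with stepsizes $\eta_t/2$. All errors are therefore exactly half of those in the merged instance.
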